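# A SHORT PROOF OF THE ReTaSA CONVERGENCE THEOREM FOR CONTINUOUS TARGET SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove the convergence theorem of Kim, Zhang, Zhao and Tian (2024) from one error identity and one U-statistic variance bound. No convergence of estimated operators is needed, and the resulting rate has fewer terms than the original. Section A sets out the problem and the earlier work. Section B contains the assumptions, three lemmas and the proof. Section C shows that a term which we must add for signed kernels, a class the original statement excludes, cannot in general be removed.

## A TARGET SHIFT & TIKHONOV REGULARIZATION

Let $Z_i=(x_i,y_i)\in[0,1]^p\times[0,1]$, $1\le i\le n$, be i.i.d. source observations with joint density $f(x,y)$ and marginals $a(x)$ and $b(y)$. Let $x_{n+1},\dots,x_{n+m}$ be an independent i.i.d. target sample with density $q(x)$. Under target shift, the joint target density is $\{1+\rho_0(y)\}f(x,y)$, and the task is to estimate $\rho_0$. Write
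$$F\varphi(x)=\int f(x,y)\varphi(y)\,dy,\qquad F'\psi(y)=\int f(x,y)\psi(x)\,dx .$$
The conditional expectations $T\varphi=F\varphi/a$ and $T^*\psi=F'\psi/b$ are mutually adjoint contractions for the $L^2$ norms $\|\cdot\|_s$ weighted by the source marginals. The function $\rho_0$ solves the ill-posed equation $T\rho_0=\eta$, where $\eta=q/a-1$.

Given kernels $K$ on $[0,1]^p$ and $L$ on $[0,1]$ with bandwidth $h$, put $K_i(x)=K(x,x_i)$, $L_i(y)=L(y,y_i)$, and
$$\hat f=\frac1n\sum_{i=1}^nK_iL_i,\qquad \hat a=\frac1n\sum_{i=1}^nK_i,\qquad \hat b=\frac1n\sum_{i=1}^nL_i,\qquad \hat q=\frac1m\sum_{i=n+1}^{n+m}K_i .$$
Substituting these estimates defines $\hat F,\hat F',\hat T,\hat T^*$ and $\hat\eta$. The ReTaSA estimator is
$$\hat\rho_\alpha=(\alpha I+\hat T^*\hat T)^{-1}\hat T^*\hat\eta .$$
Set $\delta=1/(nh^{p+1})+h^{2\gamma}$ and $\mu=\sqrt{\log m/(mh^p)}$. With the regularity indices $\beta\ge2$ and $\gamma$ defined in Section B, Theorem 1 of Kim et al. (2024) states that
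$$\|\hat\rho_\alpha-\rho_0\|_s^2=O_p\!\left(\alpha^2+\delta(\delta+1)\alpha^{\beta-2}+\frac{\delta+1}{\alpha^2}\Big\{\frac1n+h^{2\gamma}+\mu(h^\gamma+\mu)\Big\}\right),\tag{1}$$
and deduces consistency.

**Related Work.** The only earlier argument for (1) that we know is the one in the supplement of Kim et al. (2024). It adapts the analysis of instrumental regression by Darolles et al. (2011) and imports their convergence rates for $\hat T$ and $\hat T^*$. Azizzadenesheli (2020) and Liu & Guo (2026) obtain finite-sample bounds under continuous target shift, but for different estimators, under reproducing kernel Hilbert space assumptions.

Our tools are borrowed. Inserting the population Tikhonov solution into the empirical normal equation is the device of Smale & Zhou (2007) for kernel ridge regression. Keeping the adjoint attached to the residual, in order to gain a variance of order $1/n$, appears in Darolles et al. (2011). The variance calculation is that of Hoeffding (1948). The diagonal bias of order $1/(nh^p)$ is familiar in semiparametric estimation (e.g., Choi & Yang, 2019).

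**Contributions.**

1. We combine these tools so that the main error term is a single double sum. This proves (1) for every $\beta\ge2$, with no restriction on $m/n$.
2. We allow signed kernels of any order, at the price of one explicit term. That term is negligible whenever $m=O(n^2h^p)$, and in particular when $m=O(n)$.

## B PROOF OF THEOREM 1

Throughout, $n,m\to\infty$ and $h,\alpha\to0$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n,m,h,\alpha,x,y$ or the sample.

**Assumption 1.** *The densities $f,a,q$ are $k\ge1$ times continuously differentiable on their closed cubes and are at least $\epsilon>0$.*

The same then holds for $b$, and $T$ is Hilbert–Schmidt. Moreover, $\|\cdot\|_s$ is equivalent to the Lebesgue $L^2$ norm, which we denote by $\|\cdot\|$.

**Assumption 2.** *The operator $T$ is injective. Its singular values $\lambda_j$ and singular functions $\varphi_j(y)$ satisfy $\sum_j\lambda_j^{-2\beta}\langle\rho_0,\varphi_j\rangle_s^2<\infty$ for some $\beta\ge2$.*

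**Definition 1.** *A generalized kernel of order $\ell\ge1$ is a function $\kappa=\kappa_h$ on $[0,1]^2$ such that, for all $t$,*
$$|\kappa(t,u)|\le \frac Ch\,\mathbf 1\{|t-u|\le Ch\},\qquad \int_0^1\kappa(t,u)(t-u)^j\,du=\mathbf 1\{j=0\}\quad(0\le j<\ell).$$

**Assumption 3.** *$L$ is a generalized kernel of order $\ell$, and $K$ is a product of $p$ such kernels. Each of these univariate kernels has total variation $O(1/h)$ in its second argument. We set $\gamma=\min\{k,\ell\}$.*

**Assumption 4.** *$\log n/(nh^{p+1})\to0$ and $\log m/(mh^p)\to0$.*

**Remark 1.** These are the hypotheses of Kim et al., including their standing identifiability condition. In their notation, $\kappa(t,u)=h^{-1}K_h(t-u,t)$, with the support condition read on the scale $h$, as their proof requires. There are two differences.

First, they require $\kappa\ge0$, and we do not.

Second, they quote the uniform consistency of the density estimates, which tacitly needs some regularity of the kernel. Without any, the estimator need not exist. For example, cut $[0,h]$ into $2n$ equal pieces. For $t\le h$, let $\kappa(t,\cdot)$ be uniform on a union of $n$ pieces, with every such union used on some interval of $t$. Then $\hat b$ vanishes on an interval for every sample. Our variation bound makes the needed regularity explicit. It is used only in Lemma 1(c), and any other condition giving uniform consistency can replace it.

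The first lemma collects routine facts about kernel averages. We also use freely that $\int|K_i|$, $\int|L_i|$, $\mathbb E|K_i(x)|$, $\mathbb E|L_i(y)|$ and $\mathbb E|K_i(x)L_i(y)|$ are $O(1)$.

**Lemma 1.**

*(a) Each of $\hat f,\hat a,\hat b,\hat q$ has bias $O(h^\gamma)$, uniformly.*

*(b) Let $\bar\xi$ be the mean of $N\ge h^{-d}$ independent copies of $\xi$, where $|\xi|\lesssim h^{-d}$ and $\mathbb E|\xi|\lesssim1$. Then $\mathbb E(\bar\xi-\mathbb E\xi)^4\lesssim(Nh^d)^{-2}$, and hence $\operatorname{Var}\bar\xi\lesssim(Nh^d)^{-1}$.*

*(c) $\sup|\hat a-a|+\sup|\hat b-b|=o_p(1)$.*

*Proof.* (a) Expand the density to degree $\gamma-1$ at the point of evaluation. The kernel annihilates the nonconstant monomials, and the remainder is $O(h^\gamma)$ on its support.

(b) The fourth central moment is $\lesssim N^{-3}\mathbb E\xi^4+N^{-2}(\mathbb E\xi^2)^2\lesssim(Nh^d)^{-3}+(Nh^d)^{-2}$.

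(c) Let $P$ and $P_n$ be the true and empirical source laws of $x$. Fix $\theta\in(0,1)$, and partition $[0,1]^p$ into equal cubes $Q$ with side between $\theta h/2$ and $\theta h$. The Chernoff bound for a binomial count gives
$$\Pr\{|P_n(Q)-P(Q)|>\theta P(Q)\}\le2e^{-\theta^2nP(Q)/3}.$$
By Assumption 4 and a union bound, with probability tending to one no cube has such a deviation. In that case, replacing $K(x,\cdot)$ by its $P$-average on each cube gives, for all $x$,
$$|\hat a(x)-\mathbb E\hat a(x)|\le\theta\,\mathbb E|K_1(x)|+2\sum_QP(Q)\operatorname{osc}_QK(x,\cdot)\lesssim\theta .$$
Here $\operatorname{osc}=\sup-\inf$. The last step holds because each factor of $K$ satisfies $\sum_I|I|\operatorname{osc}_I\kappa\lesssim\theta$ and $\sum_I|I|\sup_I|\kappa|\lesssim1$, where $I$ runs over the grid intervals. Since $\theta$ is arbitrary, (a) gives the claim for $\hat a$. The same argument applies to $\hat b$. □

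**Lemma 2.** *There are deterministic functions $\rho_\alpha(y)$ and $g(x)$, bounded uniformly in $\alpha$, such that*
$$\|\rho_\alpha-\rho_0\|\lesssim\alpha,\qquad q-a-F\rho_\alpha=\alpha ag,\qquad F'g=b\rho_\alpha .$$

*Proof.* Since $\beta\ge2$ and $\lambda_j\le1$, the series $v=\sum_j\lambda_j^{-2}\langle\rho_0,\varphi_j\rangle_s\varphi_j$ converges. By injectivity, $\rho_0=T^*Tv$. Put
$$u=(\alpha I+T^*T)^{-1}\rho_0,\qquad g=Tu,\qquad\rho_\alpha=T^*g .$$
Then $\|u\|_s\le\|v\|_s$ and $\rho_0-\rho_\alpha=\alpha u$, which gives the first claim. Applying $F$ gives the second, and the third is the definition of $\rho_\alpha$. Finally, $\sup|\rho_\alpha|\le\sup|g|\lesssim\|u\|$, because $f/a$ is bounded. □

The next lemma is the main step. Define
$$\tau=\frac1{nh^p},\qquad\Delta=\alpha^4+\frac1n+h^{2\gamma}+\tau^2,\qquad A=q-\hat a-\hat F\rho_\alpha .$$
Note that $A=n^{-1}\sum_j(q-w_jK_j)$, where the weights $w_j=1+\int L_j\rho_\alpha$ are bounded. By Lemmas 1(a) and 2,
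$$\mathbb EA=\alpha ag+O(h^\gamma).\tag{2}$$

**Lemma 3.** *The function $D=\hat F'(A/a)-\alpha\hat b\rho_\alpha$ satisfies $\mathbb E\|D\|^2\lesssim\Delta$.*

*Proof.* Fix $y$. Then $D(y)=n^{-2}\sum_{i,j}H_{ij}$, where
$$H_{ij}=L_i(y)\left\{\int\frac{K_i\,(q-w_jK_j)}{a}\,dx-\alpha\rho_\alpha(y)\right\}.$$
By (2), Lemma 1(a) and the identity $F'g=b\rho_\alpha$,
$$\begin{aligned}
|\mathbb E(H_{12}\mid Z_1)|&\lesssim(\alpha+h^\gamma)|L_1(y)|,\\
|\mathbb E(H_{12}\mid Z_2)|&\lesssim\int|\mathbb E\hat f(x,y)|\,\{1+|K_2(x)|\}\,dx+\alpha\lesssim1,\\
\mathbb EH_{12}&=\alpha\,(F'g-b\rho_\alpha)(y)+O(h^\gamma)=O(h^\gamma).
\end{aligned}$$
Also $|H_{ij}|\lesssim|L_i(y)|\,(1+\int|K_iK_j|)$. This last integral is always $O(h^{-p})$, and for $j\ne i$ its mean given $Z_i$ is $O(1)$. Since $\mathbb EL_1(y)^2\lesssim1/h$, we obtain $\mathbb EH_{12}^2\lesssim h^{-p-1}$.

The diagonal part of $D(y)$ is at most a constant times $\tau\cdot n^{-1}\sum_i|L_i(y)|$ in absolute value. Its second moment is therefore $O(\tau^2)$, by Lemma 1(b).

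Two off-diagonal terms are independent unless they share an index. In the $O(n^3)$ cases where they share exactly one, their covariance equals the covariance of their conditional means given the shared observation. In the remaining $O(n^2)$ cases, it is at most $\mathbb EH_{12}^2$. Hence
$$\mathbb ED(y)^2\lesssim\tau^2+h^{2\gamma}+\frac1n\left\{\frac{(\alpha+h^\gamma)^2}{h}+1\right\}+\frac1{n^2h^{p+1}}\lesssim\Delta,$$
where we used $1/(nh)\le\tau\le1$, $\alpha^2\tau\le\alpha^4+\tau^2$ and $nh^{p+1}\ge1$. Now integrate over $y$. □

**Theorem 1.** *Under Assumptions 1–4, $\hat\rho_\alpha$ exists with probability tending to one, and*
$$\|\hat\rho_\alpha-\rho_0\|_s^2=O_p\!\left(\alpha^2+\frac1{\alpha^2}\Big\{\frac1n+h^{2\gamma}+\frac1{mh^p}+\tau^2\Big\}\right).\tag{3}$$
*If the kernels are nonnegative, as in Kim et al. (2024), then $\tau^2$ can be deleted and (1) holds. In particular, $\|\hat\rho_\alpha-\rho_0\|_s=o_p(1)$ whenever $\max(h^{2\gamma},\mu h^\gamma,\mu^2)=o(\alpha^2)$ and $n\alpha^2\to\infty$.*

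*The same conclusions hold for signed kernels of any order if $m=O(n^2h^p)$ or $\tau=O(h^\gamma+n^{-1/2})$.*

*Proof.* By Lemma 1(c), we may work on the event that $\hat a,\hat b\ge\epsilon/2$ everywhere. On Lebesgue $L^2[0,1]$, the operator
$$M\varphi=\hat b\,(\alpha I+\hat T^*\hat T)\varphi=\alpha\hat b\varphi+\hat F'(\hat F\varphi/\hat a)$$
is bounded and self-adjoint. It satisfies
$$\langle M\varphi,\varphi\rangle=\alpha\int\hat b\varphi^2+\int(\hat F\varphi)^2/\hat a\ \ge\ \frac{\alpha\epsilon}2\|\varphi\|^2 .$$
Thus $M$ is invertible with $\|M^{-1}\|\le2/(\alpha\epsilon)$, and $\hat\rho_\alpha$ exists. Subtracting $M\rho_\alpha$ from $M\hat\rho_\alpha=\hat F'\{(\hat q-\hat a)/\hat a\}$ gives the error identity
$$M(\hat\rho_\alpha-\rho_\alpha)=D+\hat F'R,\qquad R=\frac{\hat q-q}{\hat a}+\frac{A\,(a-\hat a)}{a\hat a}.\tag{4}$$
By Lemma 1(a,b), equation (2) and the Cauchy–Schwarz inequality,
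$$\mathbb E\|\hat f\|^2\lesssim1,\qquad\mathbb E\|\hat q-q\|^2\lesssim h^{2\gamma}+\frac1{mh^p},$$
$$\mathbb E\|A(a-\hat a)\|^2\lesssim(\alpha^2+h^{2\gamma}+\tau)(h^{2\gamma}+\tau)\lesssim\Delta .$$
Since $\|\hat F'R\|\le\|\hat f\|\,\|R\|$, Lemma 3 and Markov's inequality show that
$$\|\hat\rho_\alpha-\rho_\alpha\|^2=O_p\!\left(\frac1{\alpha^2}\Big\{\Delta+\frac1{mh^p}\Big\}\right).$$
Together with $\|\rho_\alpha-\rho_0\|\lesssim\alpha$, this proves (3).

If $\kappa\ge0$, then $\kappa(0,\cdot)$ is a probability density on $[0,1]$, so its first moment is not zero. Hence $\ell=\gamma=1$, and Assumption 4 gives $\tau=o(h)=o(h^\gamma)$. If instead $m=O(n^2h^p)$, then $\tau^2\lesssim1/(mh^p)$. So in every listed case, $\tau^2$ is absorbed by the other terms in the braces of (3). Each remaining term of (3) is at most a term of (1), and each tends to zero under the consistency conditions. □

### B.1 Discussion on the Original Argument

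Kim et al. split the error into three parts. One is the regularization bias. Another is handled by a resolvent identity and imported rates for $\|\hat T-T\|$ and $\|\hat T^*-T^*\|$. The last is reduced to the unsmoothed residual $\hat\eta-\hat T\rho_0$, which is cut into four pieces that are estimated separately. Identity (4) and Lemma 3 replace these last two parts. The only property of the estimated operators used beyond Lemma 3 is that $M$ is positive and $\hat F'$ is bounded. No Taylor expansion of $\rho_0$ is needed.

The present proof also avoids two gaps in that argument.

- Its operator estimate yields the factor $\alpha^{\min(\beta-2,0)}$, whereas (1) has $\alpha^{\beta-2}$. In (3), the corresponding term is absent altogether.
- Its $O(1/n)$ variance bounds for the pieces called $A_{12}$ and $A_2$ rescale the variable of integration by $h^2$. The rescaled kernel is then supported on a set of volume of order $h^{-p}$, so the calculation gives only $O(1/(nh^p))$. In Lemma 3, the order $1/n$ comes from integrating against $\hat f$ before taking norms.

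## C SIGNED KERNELS

Kernels of order $\ell\ge2$ must take negative values. For them, Theorem 1 gives (3) always, and gives (1) under a side condition. The following example, which plays no part in the proof above, shows that some such condition is necessary.

**Proposition 1.** *For signed kernels, Assumptions 1–4 do not imply (1).*

*Proof.* Take $p=10$, $k=\ell=6$, $\beta=4$, $h=n^{-1/12}$, $\alpha=h^3$ and $m=n^2$. Then Assumption 4 holds and $\tau=h^2$. Suppose that (1) holds, so that $\|\hat\rho_\alpha-\rho_0\|=O_p(h^3)=o_p(\tau)$.

With $x^{(1)}$ the first coordinate of $x$, let
$$f(x,y)=1+\sum_{j\ge1}4^{-j}\cos(\pi jx^{(1)})\cos(\pi jy),\qquad\rho_0(y)=\tfrac12\cos\pi y .$$
Here $f\ge2/3$ and $a=b=1$. The cosines form a complete system of singular functions with nonzero singular values, so Assumptions 1 and 2 hold.

On $[t-h,t+h]\cap[0,1]$, let $\kappa(t,\cdot)$ be the polynomial of degree at most five that satisfies the moment conditions, and let it vanish elsewhere. Rescaling by $h$ verifies Assumption 3. This kernel is translation invariant for $t\in[h,1-h]$. Hence the bounded variables $r_i=\int L_i\rho_0$ equal $\rho_0(y_i)+O(h)$ when $y_i\in[2h,1-2h]$.

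Define
$$U=q-\frac1n\sum_i(1+r_i)K_i,\qquad V=\hat F\rho_0-\hat a\eta=\frac1n\sum_i(r_i-\eta)K_i .$$
By Lemma 1, both have pointwise means $O(h^6)$ and fourth moments $O(\tau^2)$. The normal equation gives
$$\langle\hat\rho_\alpha-\rho_0,M\rho_0\rangle=\int(\hat q-q+U)\Big(\eta+\frac V{\hat a}\Big)-\alpha\int\hat b\rho_0^2=\int UV+o_p(\tau).$$
The second equality uses Lemma 1(c), $\alpha=o(\tau)$, $\|\hat q-q\|=O_p(h^6)$ and $\int U\eta=O_p(h^6)$. The last of these holds because $\int U\eta$ is an average of $n=h^{-12}$ bounded i.i.d. variables with mean $O(h^6)$.

Since $\|M\rho_0\|=O_p(1)$, it follows that $J=\tau^{-1}\int UV\to0$ in probability. As $\mathbb EJ^2\lesssim1$, this forces $\mathbb EJ\to0$.

On the other hand,
$$-\mathbb E\{U(x)V(x)\}=\frac1n\,\mathbb E\big[K_1(x)^2(1+r_1)\{r_1-\eta(x)\}\big]+O(1/n).$$
When $K_1(x)\neq0$,
$$\mathbb E\big[(1+r_1)\{r_1-\eta(x)\}\mid x_1\big]=\operatorname{Var}\{\rho_0(y_1)\mid x_1\}+O(h)\ge\tfrac23\cdot\tfrac18-O(h).$$
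Also $\mathbb EK_1(x)^2\ge(2h)^{-p}$, by the Cauchy–Schwarz inequality. Therefore $-\mathbb EJ\ge2^{-10}/12-o(1)$, a contradiction. □
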